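# Optimal point relaxation, up to logarithmic factors, for diffusion matrices of bounded geometry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be the symmetric *L*-matrix of a connected graph with boundary that has $n$ vertices, degrees between $3$ and $\Delta$, and weights between $1$ and $\Lambda$. For every such $A$ we determine, up to a power of $\log n$, how fast point relaxation can be made. The answer involves a number $\Phi(A)$, which compares the time a random walk spends in a set of unknowns with the time it needs to mix there. Suppose that a method changes one unknown at a time in a prescribed order, halves every error in the energy norm, and never amplifies it by more than $H$. Then it needs at least $\max\{n,\Phi(A)/(42H)\}$ steps. This covers SOR and AOR with any preconditioner. For $1\le H\le n$, SOR without a preconditioner attains this bound within a factor $O_{\Delta,\Lambda}(\log^{16}n)$, using a suitable visiting order and only the relaxation factors $1$, $2$ and $H^2$. The cost of finding the order is not counted.

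**Keywords:** SOR method, AOR method, preconditioning, *L*-matrices, lower bounds, reflection groups, metastability.

## 1. Introduction

Discrete diffusion problems, electrical networks and reversible Markov chains lead to a system

$$Ax=b, \tag{1.1}$$

in which $A$ is a symmetric positive definite *L*-matrix of order $n$. Its diagonal entries are positive and its other entries are nonpositive. The classical iterations for (1.1) correct one unknown at a time.

Young [21] and Frankel [8] showed for the model problem that overrelaxation lowers the number of sweeps from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number after diagonal scaling. Kahan extended this asymptotic rate to all the matrices above [20, Section 12.2]. Hadjidimos [11] added a second parameter in the AOR method. Many authors then applied these methods to a preconditioned system $PAx=Pb$; see [17]. Iqbal, Arif and Ayaz [13] built $P$ from the first column and the superdiagonal of $A$, and compared the resulting spectral radii with the original ones.

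Such comparisons rank two methods, but do not say how much acceleration is available. Other studies vary the factor from point to point [3], or use random and greedy orders [9, 10]. Bathas and Neuberger [1] showed that a class of generalized overrelaxation methods cannot improve on the order of SOR. Nearly linear time solvers such as [14] use auxiliary matrices and vectors, and leave the question about relaxation open.

This paper answers the question matrix by matrix, up to logarithmic factors, in the following class.

**Definition.** Take a connected simple graph on $V=\{1,\dots,n\}$, $n\ge2$, together with one or more *boundary edges*, each attached to a single vertex. Suppose that all edges have weights in $[1,\Lambda]$, and that each vertex meets between $3$ and $\Delta$ edges, boundary edges included. Let $s_i$ be the total weight of the boundary edges at $i$. The associated *diffusion matrix* is the symmetric matrix $A$ with

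$$f^TAf=E(f)+\sum_i s_if_i^2,\qquad E(f)=\sum_{\text{edges }ij}w_{ij}(f_i-f_j)^2 .$$

The class includes the standard finite difference diffusion operators in dimension $d\ge2$, with Dirichlet conditions and coefficients in $[1,\Lambda]$, on arbitrary connected grid domains.

We write $\langle f,g\rangle=f^TAg$, and $\|\cdot\|$ for the resulting vector and operator norms. The $e_i$ are the coordinate vectors. The letters $c$ and $C$ denote positive constants that depend only on $\Delta$ and $\Lambda$ and may change from line to line.

For a nonempty $S\subseteq V$, let $\bar f_S$ be the mean of $f$ on $S$, and put

$$\tau(S)=\frac{\mathbf 1_S^TA^{-1}\mathbf 1_S}{|S|}=\max_{f\neq0}\frac{|S|\,\bar f_S^{\,2}}{\|f\|^2},\qquad
\sigma(S)=\max_{E(f)\le1}\sum_{i\in S}(f_i-\bar f_S)^2. \tag{1.2}$$

For $|S|=1$ we set $\sigma(S)=1$ instead. Define

$$\gamma(S)=\sqrt{\frac{\tau(S)}{\sigma(S)}},\qquad \Phi(A)=\max_{\mathcal P}\sum_{S\in\mathcal P}|S|\,\gamma(S), \tag{1.3}$$

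where $\mathcal P$ runs over the partitions of $V$.

To interpret these numbers, let a random walk cross each edge at a rate equal to its weight. Then $\tau(S)$ is the expected time spent in $S$ before crossing a boundary edge, from a uniform start in $S$. For $|S|\ge2$, $\sigma(S)$ is the relaxation time of the walk without boundary edges, watched only while it is in $S$. So $\gamma(S)$ is large when the walk mixes in $S$ long before it escapes, which is the usual picture of metastability [2].

Let $\ell_H(A)$ be the least number of single-unknown steps that halve every error without ever amplifying it by more than $H$. Section 2 gives the precise definition, which allows any preconditioner. Our main result, contained in Theorems 2.1 and 3.1, is that for every diffusion matrix and $1\le H\le n$,

$$\max\Big\{n,\frac{\Phi(A)}{42H}\Big\}\ \le\ \ell_H(A)\ \le\ C\Big(n+\frac{\Phi(A)}H\Big)\log^{16}n. \tag{1.4}$$

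The upper bound is attained by unpreconditioned SOR steps. For $H=1$ they use only the factors $1$ and $2$.

Each vertex is joined to the boundary by at most $n$ edges, and we may test (1.2) with $f=e_i$. This gives

$$f_i^2\le n\|f\|^2,\qquad \sigma(S)\ge\frac1{2\Delta\Lambda},\qquad \gamma(S)\le Cn. \tag{1.5}$$

Two known results will be used. The second is needed only in Section 4.

**Theorem 1.1** [7, 12]. Let $\Gamma\subseteq O(m)$ be generated by reflections and act irreducibly.

(i) If $\Gamma$ is infinite, then it is dense in $O(m)$.

(ii) If $\Gamma$ is finite and $m\ge9$, then it has type $A_m$, $B_m$ or $D_m$. In particular, any two nonorthogonal unit normals of its reflections have an inner product of modulus at least $1/2$.

**Theorem 1.2** (see [18]).

(i) The vertices of a planar graph can be represented by caps on the unit sphere of $\mathbb R^3$ with disjoint interiors, so that adjacent vertices have touching caps.

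(ii) Any five or more caps with disjoint interiors can be moved by a Möbius transformation so that the centres of their images sum to zero.

## 2. Preconditioned SOR and AOR Methods

A *point method* of length $\ell$ consists of indices $i_1,\dots,i_\ell$, fixed in advance, and a rule that produces iterates $x^1,\dots,x^\ell$ from any $x^0$. The vector $x^t$ may differ from $x^{t-1}$ only in entry $i_t$, and the new entry may be computed in any way. For every $P$, the SOR and AOR methods for $PAx=Pb$ are point methods, with the new entries replacing the old ones one at a time.

Let $y^t=x^t-A^{-1}b$. The method has *growth at most* $H$ if $\|y^t\|\le H\|y^0\|$ for all $t$ and $y^0$. It *halves the error* if $\|y^\ell\|\le\frac12\|y^0\|$ for all $y^0$. The least length of a method with both properties is $\ell_H(A)$.

The first theorem limits what any preconditioner can achieve.

**Theorem 2.1.** Let $A$ be a diffusion matrix and $H\ge1$. Every point method that has growth at most $H$ and halves the error satisfies

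$$\ell\ge\max\{n,\ \Phi(A)/(42H)\}.$$

**Proof.** Let $k_i$ be the number of times the index $i$ is used. Fix a nonempty set $S$, and take $y^0=A^{-1}\mathbf 1_S/|S|$. The mean of $y^t$ on $S$ is $\mu_t=\langle y^t,y^0\rangle$, so

$$\mu_0=\|y^0\|^2=\tau(S)/|S|,\qquad \mu_\ell\le\mu_0/2 .$$

Suppose first that $S=\{i\}$. Then $k_i\ge1$. Since $a_{ii}\ge1$, each step changes $y_i$ by at most $2H\sqrt{\mu_0}$. Hence $k_i\ge\gamma(S)/(4H)$.

Now let $|S|\ge2$. Write $|\cdot|_S$ for the Euclidean norm on $S$, and put $\delta=H\sqrt{\sigma(S)\mu_0}$. By (1.2),

$$|y^t-\mu_t\mathbf 1|_S\le\delta\qquad\text{for all }t.$$

If a step changes an entry in $S$ by $h$, it moves this centred vector by $|h|\sqrt{1-1/|S|}$, which is therefore at most $2\delta$. Hence

$$\sqrt{|S|}\,|\mu_t-\mu_{t-1}|\le\frac{2\delta}{\sqrt{|S|-1}}\le2\delta .$$

Every $\mu\in[\mu_0/2,\mu_0]$ lies between $\mu_{t-1}$ and $\mu_t$ for some $t$, and for this $t$ we have $|y^t-\mu\mathbf 1|_S\le3\delta$. Let $Y_i$ be the set of values taken by $y_i^t$, so that $|Y_i|\le k_i+1\le2k_i$. Then

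$$\sum_{i\in S}\operatorname{dist}(\mu,Y_i)^2\le9\delta^2 .$$

On an interval of length $a$, the mean squared distance to a set of $m$ points is at least $a^2/(12m^2)$. Averaging over $\mu$ gives

$$\sum_{i\in S}\frac1{k_i^2}\le\frac{1728\,\delta^2}{\mu_0^2}=\frac{1728\,H^2|S|}{\gamma(S)^2}.$$

By convexity, the left side is at least $|S|^3/(\sum_{i\in S}k_i)^2$. Thus in both cases

$$\sum_{i\in S}k_i\ge\frac{|S|\gamma(S)}{42H}.$$

Summing over a partition gives $\ell\ge\Phi(A)/(42H)$, and $k_i\ge1$ gives $\ell\ge n$. ∎

## 3. SOR Method with Variable Factors

The SOR step $x_i\leftarrow x_i+\omega(b-Ax)_i/a_{ii}$ costs $O(\Delta)$ operations and has iteration matrix

$$T_i(\omega)=I-\omega\,\frac{e_i\langle e_i,\cdot\rangle}{\|e_i\|^2}. \tag{3.1}$$

A *schedule* is a finite sequence of such steps. For $w\ne0$, put $R_w=I-2w\langle w,\cdot\rangle/\|w\|^2$. Then $T_i(2)=R_{e_i}$ is a reflection, and $T_i(1)$ is an orthogonal projection.

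Throughout this section, $A$ is a diffusion matrix and $1\le H\le n$. The construction has three parts. Lemma 3.1 produces arbitrary local reflections from SOR steps. Lemma 3.2 gives good search directions. Lemmas 3.3 and 3.4 assemble each direction one entry at a time, at a cost governed by $\Phi(A)$.

Fix $m\ge9$, depending only on $\Delta$ and $\Lambda$, so large that every connected graph with $m$ vertices and degrees at most $\Delta$ has an induced path with more than $\Delta\Lambda$ vertices. Such an $m$ exists because shortest paths are induced.

**Lemma 3.1.** Let $n\ge m$ and $0<\varepsilon<1/2$. Let $w\ne0$ be supported on one vertex or on two adjacent vertices. Then $R_w$ is within $\varepsilon$ of a product of at most $C\log^4(1/\varepsilon)$ matrices $T_i(2)$.

**Proof.** Choose a connected set $U$ of $m$ vertices containing the support of $w$. The maps $R_w$ and $T_i(2)$, $i\in U$, fix the orthogonal complement of $\operatorname{span}\{e_i:i\in U\}$, so we may work in that span. Let $\Gamma$ be the group generated by these $T_i(2)$. An invariant subspace either contains $e_i$ or is orthogonal to it, and adjacent vertices must satisfy the same alternative. Hence $\Gamma$ is irreducible.

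Suppose that $\Gamma$ is finite. Theorem 1.1(ii) gives $|a_{ij}|\ge\frac12\sqrt{a_{ii}a_{jj}}$ on each edge in $U$. Take an induced path in $U$ with $p>\Delta\Lambda$ vertices, and let $f_i=a_{ii}^{-1/2}$ on the path and $f_i=0$ elsewhere. Then $\|f\|^2\le p-(p-1)=1$. But each vertex of the path meets an edge that leaves the path, so $\|f\|^2\ge p/(\Delta\Lambda)>1$. This is a contradiction, so $\Gamma$ is dense in the orthogonal group by Theorem 1.1(i).

The principal submatrix $A_U$ is itself a diffusion matrix of order $m$, and these matrices form a compact set. Identify the span with Euclidean $\mathbb R^m$ by $A_U^{1/2}$. The generators then depend continuously on $A_U$. So for each $\delta_0>0$ there is a length, independent of $A_U$, such that the words of at most that length are $\delta_0$-dense in $O(m)$.

The rest is the Solovay–Kitaev argument [6], which we repeat to see that its constants are uniform. First, every skew matrix $X$ equals $YZ-ZY$ for some skew $Y,Z$ of norm $O(\|X\|^{1/2})$. Indeed, let $Z_0$ be block diagonal with blocks $\left(\begin{smallmatrix}0&j\\-j&0\end{smallmatrix}\right)$, $1\le j\le m/2$, and a final zero if $m$ is odd. On skew matrices, the commutator with $Z_0$ is skew-adjoint, and its kernel consists of the block diagonal ones. Its range is therefore the set of skew matrices that vanish in the positions $(2j-1,2j)$. The real normal form of $X$, after a cyclic shift of coordinates, lies in this range. Conjugating back and rescaling the two factors proves the assertion.

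Now suppose that the words of length at most $l$ are $\delta$-dense, with $\delta$ small. Given $G\in O(m)$, choose such a word $G_0$ with $GG_0^{-1}=e^X$ and $\|X\|\le2\delta$. Choose such words $G_1,G_2$ within $\delta$ of $e^Y,e^Z$. Then

$$G_1G_2G_1^{-1}G_2^{-1}=I+(G_1G_2-G_2G_1)G_1^{-1}G_2^{-1}=I+X+O(\delta^{3/2}).$$

The inverse of a word is its reversal, so the words of length at most $5l$ are $C\delta^{3/2}$-dense. Start from a small enough $\delta_0$ and iterate. Since $\log5/\log(3/2)<4$, the lemma follows. ∎

The next lemma combines a random elimination order, as in [14], with the counting of records, as in [4], and Maz'ya's dyadic truncation [16].

**Lemma 3.2.** There is a random pair $(v,\rho)$, with $v\in\mathbb R^n$ and $\rho>0$, that has the following properties.

(i) $0\le v\le1$, the support of $v$ is nonempty and connected, and $\|v\|\le\rho$. Moreover, some $f$ with $\|f\|\le\rho$ equals $1$ on this support.

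(ii) $\mathbb E\,[\langle v,y\rangle^2/\rho^2]\ge c\|y\|^2/(n\log n)$ for every $y$.

(iii) $\Pr(v_i>0)\le C(\log n)/n$ for every $i$.

**Proof.** Order $V$ uniformly at random. Let $\varphi_u(i)$ be the probability that the random walk from $i$ visits $u$ before it visits any predecessor of $u$ or crosses a boundary edge. Then $\varphi_u(u)=1$, the vector $\varphi_u$ vanishes at the predecessors of $u$, and $A\varphi_u$ vanishes at its successors. Hence the $\varphi_u$ form an orthogonal basis, and $d_u:=\|\varphi_u\|^2=(A\varphi_u)_u$. By (1.5), $d_u\ge1/n$.

List the vertices visited by the walk in the order of their first visits. The $r$th of them precedes all the earlier ones in the random order with probability $1/r$. Therefore

$$\mathbb E\sum_u\varphi_u(i)\le1+\log n. \tag{3.2}$$

Let $g:[0,1]\to[0,1]$ be nondecreasing and $(1/p)$-Lipschitz, with $g(0)=0$ and $g(1)=1$. Comparing the terms edge by edge gives

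$$p\,\|g\circ\varphi_u\|^2\le\langle g\circ\varphi_u,\varphi_u\rangle=d_u. \tag{3.3}$$

Put $J=\lceil\log_2(\Delta\Lambda n^2)\rceil$, and define

$$p_j=2^{-j},\quad g_j(s)=\min\{1,(2^js-1)_+\}\qquad(1\le j\le J),$$

$$p_{J+1}=2^{-J},\quad g_{J+1}(s)=\min\{1,2^Js\}.$$

Then $\sum_jp_j=1$, and $\sum_jp_jg_j(s)=s$ on $[0,1]$. Choose $u$ uniformly and $j$ with probability $p_j$, and set

$$v=g_j\circ\varphi_u,\qquad \rho^2=d_u/p_j .$$

By the maximum principle, every component of the support of $v$ contains $u$. Inequality (3.3) gives $\|v\|\le\rho$. For $j\le J$, take $f=\min\{1,2^j\varphi_u\}$ and use (3.3) again. For $j=J+1$, take $f=\mathbf 1$, for which $\|f\|^2\le\Delta\Lambda n\le2^Jd_u$. This proves (i).

For each order, the Cauchy–Schwarz inequality gives

$$\frac1n\sum_u\sum_j\frac{\langle p_j\,g_j\circ\varphi_u,y\rangle^2}{d_u}\ge\frac1{n(J+1)}\sum_u\frac{\langle\varphi_u,y\rangle^2}{d_u}=\frac{\|y\|^2}{n(J+1)},$$

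which is (ii). Finally, the $p_j$ with $g_j(\varphi_u(i))>0$ sum to at most $2\varphi_u(i)+2^{-J}$. Thus (iii) follows from (3.2). ∎

We next show that a set can be split in a balanced way at low energy if none of its subsets mixes quickly.

**Lemma 3.3.** Let $|B|\ge2$, and suppose that $|S|/\sigma(S)\le K$ for all nonempty $S\subseteq B$. Then there is $g:V\to[0,1]$ with $E(g)\le CK$ that takes each of the values $0$ and $1$ on at least $|B|/32$ points of $B$.

**Proof.** The singletons show that $K\ge1$. For $|B|\le3$, take $g=e_i$ with $i\in B$.

Let $|B|\ge4$, and let $S\subseteq B$ satisfy $|S|>3|B|/4$. Take a maximizer for $\sigma(S)$, subtract its median on $S$, and keep the positive or the negative part. This gives $h\ge0$, positive on at most half of $S$, with

$$E(h)\le1,\qquad \sum_{i\in S}h_i^2\ge\sigma(S)/2 .$$

For $j\in\mathbb Z$, put

$$h^{(j)}=\min\{1,(2^{1-j}h-1)_+\},\qquad N_j=|\{i\in S:h_i\ge2^j\}|.$$

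Then $\sum_j4^jE(h^{(j)})\le4$ and $\sum_j4^jN_j\ge\sigma(S)/8$. The indices with $N_{j-1}>8N_j$ contribute at most half of the last sum. So some $j$ satisfies

$$N_j\ge1,\qquad N_{j-1}\le8N_j,\qquad E(h^{(j)})\le\frac{64N_j}{\sigma(S)}\le\frac{86KN_j}{|B|}.$$

Record $h^{(j)}$, and delete from $S$ the points where it is positive. At most $\min\{8N_j,|B|/2\}$ points are deleted, and $h^{(j)}=1$ at $N_j$ of them.

Start with $S=B$, and repeat this while $|S|>3|B|/4$. Let $g$ be the maximum of the recorded functions. It vanishes on the final set $S$, which has more than $|B|/4$ points. At least $|B|/4$ points were deleted, and $g=1$ on at least one eighth of them. Finally, $E(g)$ is at most the sum of the recorded energies, which is at most $86K$. ∎

We now give each unknown a budget $k_i$. Start with all $k_i=1$. As long as there is a nonempty set $S$ on which $k$ has a constant value $t$ and for which $\gamma(S)\ge2tH$, double $k$ on $S$. By (1.5) the process stops, and the $k_i$ are powers of two not exceeding $Cn$.

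The sets doubled from a given value $t$ are disjoint. By (1.3), they add at most $\Phi(A)/(2H)$ to the total budget. Writing $k(S)=\sum_{i\in S}k_i$, we obtain

$$k(V)\le C\Big(n+\frac{\Phi(A)}H\Big)\log n, \tag{3.4}$$

$$\gamma(S)<2tH\quad\text{whenever }k=t\text{ on }S. \tag{3.5}$$

**Lemma 3.4.** Let $(v,\rho)$ satisfy Lemma 3.2(i). There are vertices $i_0,\dots,i_L$ with $i_L=i_0$, and vectors $0=v^0,\dots,v^L=v$, such that

(i) $i_{s-1}$ and $i_s$ are equal or adjacent, and $v^s-v^{s-1}$ is a multiple of $e_{i_s}$;

(ii) $\|v^s\|\le2H\rho$ for all $s$;

(iii) $L\le C\,k(\operatorname{supp}v)\log^8n$.

**Proof.** For nonempty $S\subseteq\operatorname{supp}v$, the vector $f$ in Lemma 3.2(i) gives $\tau(S)\ge|S|/\rho^2$. If also $k=t$ on $S$, then (3.5) gives

$$|S|/\sigma(S)\le(2tH\rho)^2. \tag{3.6}$$

*Splitting.* We construct a rooted tree with nodes $(z,t)$. Here $t$ is a power of two, $0\le z\le1/t$, the support of $z$ is nonempty and connected, and $k\ge t$ on it. The root is $(v,1)$. A node whose support is a single point is a leaf. At any other node, put $B=\{i\in\operatorname{supp}z:k_i=t\}$, and let $D$ be an integer to be fixed below.

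- If $B$ is empty, the children are two copies of $(z/2,2t)$.
- If $B=\{i\}$, put $\eta=e_i$.
- If $|B|\ge2$, take $g$ from Lemma 3.3 with $K=(2tH\rho)^2$, and put $\eta=\min\{1,(Dg-l)_+\}$. The sets $\{0<\eta<1\}$ for $l=0,\dots,D-1$ are disjoint. Choose $l$ so that this set carries at most a fraction $1/D$ of $k(\operatorname{supp}z)$.

In the last two cases, split each of $\eta z$ and $(1-\eta)z$ (entrywise products) according to the components of its support. The resulting vectors, with the same $t$, are the children. In every case the children sum to $z$.

The first case occurs $O(\log n)$ times along a branch. In the second case, each child is a leaf or has $B$ empty. In the third, $|B|$ falls by a factor of at most $31/32$. So the depth is at most $C\log^2n$, whatever $D$ is. Fix an integer $D=O(\log^2n)$ that bounds the depth.

*Sizes.* Give the node $(z,t)$ the weight $k(\operatorname{supp}z)/t$, which is at least $|\operatorname{supp}z|$. The children of a node have total weight at most $1+1/D$ times its own. Hence

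$$\sum_{\text{nodes}}|\operatorname{supp}z|\le3(D+1)\,k(\operatorname{supp}v). \tag{3.7}$$

*Norms.* We always have $E(\eta)^{1/2}\le CDtH\rho$. For $B=\{i\}$ this holds because (3.6) gives $2tH\rho\ge1$. The identity

$$\eta_iz_i-\eta_jz_j=\eta_i(z_i-z_j)+z_j(\eta_i-\eta_j)$$

and Minkowski's inequality now give

$$\|\eta z\|\le\|z\|+E(\eta)^{1/2}/t\le\|z\|+CDH\rho .$$

The same bound holds for $(1-\eta)z$. The parts of a vector on different components of its support are orthogonal. By induction on the depth, every node has norm at most $CD^2H\rho$, and so does every sum of children of one node.

*Traversal.* We process a node starting and ending at any prescribed vertex of its support. At a leaf, stay in place and add $z$ to the current vector. At any other node, walk around a spanning tree of the support, and process each child when its support is first reached.

Processing the root gives a sequence from $0$ to $v$ that satisfies (i). By (3.7), its length is at most $CD\,k(\operatorname{supp}v)$. At each moment the current vector is the sum, over the nodes of one branch, of their completed children. Its norm is therefore at most $qH\rho$ for an integer $q=O(D^3)$.

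Divide all the increments by $q$ and repeat the closed walk $q$ times. Every intermediate vector now has norm at most $\|v\|+H\rho\le2H\rho$, and the length is $O(D^4k(\operatorname{supp}v))$. ∎

We can now prove the upper bound. The proof keeps the norm constant along the walk by storing the unused energy at the current vertex, a device resembling Creutz's demon [5].

**Theorem 3.1.** Let $A$ be a diffusion matrix and $1\le H\le n$. There is a schedule, depending only on $A$ and $H$, such that

(i) all its factors belong to $\{1,2,H^2\}$;

(ii) it has growth at most $H$, and its iteration matrix has norm at most $1/n$;

(iii) it has at most $C(n+\Phi(A)/H)\log^{16}n$ steps.

**Proof.** For $n<m$, a bounded number of Gauss–Seidel sweeps suffices, by compactness. Assume $n\ge m$.

*One block.* Take $(v,\rho)$ from Lemma 3.2 and its sequence from Lemma 3.4, and write $i=i_0=i_L$. By Lemma 3.4(ii), there are real numbers $\beta_s$ such that

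$$u^s=v^s+\beta_se_{i_s}\quad\text{satisfies}\quad\|u^s\|=2H\rho\qquad(0\le s\le L).$$

The difference $u^s-u^{s-1}$ is supported on $\{i_{s-1},i_s\}$. If it is nonzero, then $R_{u^s-u^{s-1}}$ maps $u^{s-1}$ to $u^s$. The product $W$ of these local reflections therefore maps $\beta_0e_i$ to $u=v+\beta_Le_i$, and

$$WT_i(H^2)W^{-1}=I-\frac{u\langle u,\cdot\rangle}{4\rho^2}.$$

Put $\Pi=T_i(1)$ and $v'=\Pi v=\Pi u$, and define

$$G=WT_i(H^2)W^{-1}\Pi,\qquad F=\Pi G=\Pi-\frac{v'\langle v',\cdot\rangle}{4\rho^2}.$$

The block $F$ is self-adjoint with spectrum in $[0,1]$. Also $|\langle v,y\rangle|\le|\langle v',y\rangle|+\rho\|y-\Pi y\|$. Hence

$$\|Fy\|^2\le\langle Fy,y\rangle=\|y\|^2-\|y-\Pi y\|^2-\frac{\langle v',y\rangle^2}{4\rho^2}\le\|y\|^2-\frac{\langle v,y\rangle^2}{5\rho^2}. \tag{3.8}$$

Furthermore,

$$\|Gy\|^2=\|\Pi y\|^2+(H^2-2)\frac{\langle v',y\rangle^2}{4\rho^2}.$$

Since $\|v'\|\le\rho$, it follows that

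$$\|G\|^2\le\frac{H^2+2}{4}\le\frac{H^2}2\qquad\text{if }H^2>2. \tag{3.9}$$

*Many blocks.* We use the averaging argument for randomized subspace correction [10]. Let $T$ be a product of $M$ independent blocks. Apply (3.8) and Lemma 3.2(ii), and sum over an orthonormal basis. For a suitable $M=O(n\log^2n)$ this gives

$$\mathbb E\|T\|^2\le n\Big(1-\frac c{n\log n}\Big)^M\le\frac1{16n^2}.$$

By Lemmas 3.2(iii) and 3.4(iii), the expected total length of the $M$ walks is at most $Ck(V)\log^{11}n$. By Markov's inequality, $\|T\|>1/(2n)$ has probability at most $1/4$, and the total length exceeds twice its mean with probability at most $1/2$. Fix an outcome in which neither happens.

*Passing to SOR steps.* Put $\varepsilon=1/(100nMH^2)$. By Lemma 3.1, each $W$ is within $\varepsilon$ of a product $\widetilde W$ of matrices $T_j(2)$. Both $L$ and $1/\varepsilon$ are polynomially bounded in $n$, so this takes $O(\log^4n)$ steps per local reflection. Replace $W$ by $\widetilde W$, and $W^{-1}$ by the reversed product. The resulting schedule satisfies (i). It has at most $Ck(V)\log^{15}n$ steps, so (3.4) gives (iii).

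Each $F$ and each $G$ has changed by at most $2\varepsilon H^2=1/(50nM)$. Since the original blocks have norm at most $1$, any product of at most $M$ blocks has changed by at most $1/(25n)$. The full product therefore has norm at most $1/n$.

If $H^2\le2$, every step has norm at most $1$, so the growth is at most $1$. Let $H^2>2$. Within a block, the partial products have norm at most $1$ before the step $T_i(H^2)$, and at most $\|G\|+1/50$ from that step on. By (3.9), the growth is at most

$$\Big(1+\frac1{25}\Big)\Big(\frac H{\sqrt2}+\frac1{50}\Big)\le H .$$

This proves (ii). ∎

Theorems 2.1 and 3.1 together give (1.4).

## 4. Examples and comparison

We now evaluate $\Phi(A)$ for several families. Write $r_i=(A^{-1})_{ii}$, the effective resistance from $i$ to the boundary. The partition into singletons and the triangle inequality give

$$\Phi(A)\ge\sum_i\sqrt{r_i},\qquad \sqrt{|S|\tau(S)}=\|A^{-1}\mathbf 1_S\|\le\sum_{i\in S}\sqrt{r_i}. \tag{4.1}$$

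We use the standard resistance estimates for grids [15] and the Sobolev inequality on $\mathbb Z^d$ [19].

**Example 4.1 (planar graphs).** If the graph of a diffusion matrix is planar, then

$$\Phi(A)\asymp\sum_i\sqrt{(A^{-1})_{ii}}. \tag{4.2}$$

By (4.1), it is enough to show that $\sigma(S)\ge c|S|$. For $|S|\le4$ this follows from (1.5). Otherwise we follow Spielman and Teng [18]. Represent the graph by caps, and move the whole packing so that the centres $z_i$, $i\in S$, sum to zero.

A cap of chordal radius $a_i$ has area $\pi a_i^2$, so $\sum a_i^2\le4$. Hence $\sum w_{ij}|z_i-z_j|^2\le8\Delta\Lambda$. Testing (1.2) with the three coordinates of $z$ gives $\sigma(S)\ge|S|/(8\Delta\Lambda)$.

For the Dirichlet problem on a connected subset of $\mathbb Z^2$, we have $r_i=O(\log n)$, so $\Phi=O(n\sqrt{\log n})$. For a ladder with boundary edges at its four corners, $r_i$ is comparable to the distance from the boundary, so $\Phi\asymp n^{3/2}$.

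**Example 4.2 (grids in dimension $d\ge3$).** Let $S\subset\mathbb Z^d$ be finite, with $|S|>2\cdot5^d$. Take a lattice cube of least integer radius $r$ that contains at least $|S|/(2\cdot5^d)$ points of $S$. Then $r\ge1$. The concentric cube $Q$ of radius $2r$ is covered by $5^d$ cubes of radius $r-1$, so it contains fewer than half of the points of $S$.

Let $\eta$ equal $1$ on the inner cube, decrease linearly with the maximum-norm distance to $0$ on the boundary of $Q$, and vanish outside $Q$. Each of $\eta$ and $1-\eta$ vanishes on at least $c|S|$ points of $S$.

(a) Consider the Dirichlet problem on any finite connected subset of $\mathbb Z^d$. Let $u=A^{-1}\mathbf 1_S$, extended by zero. Then $\bar u_S=\tau(S)$ and $\|u\|^2=|S|\tau(S)$. The Sobolev inequality $\|u\|_{\ell^{2d/(d-2)}}\le C\|u\|$ and Hölder's inequality give $\sum_Qu_i^2\le Cr^2\|u\|^2$. Thus $E(\eta u)$ and $E((1-\eta)u)$ are at most $C|S|\tau(S)$.

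One of these two functions has mean at least $\tau(S)/2$ on $S$, and it vanishes on $c|S|$ points of $S$. Hence $\sigma(S)\ge c\tau(S)$. For smaller sets $\gamma(S)\le C$ as well, because the Sobolev inequality gives $r_i\le C$. Therefore $\Phi\asymp n$.

(b) Consider the Neumann problem on $\{1,\dots,N\}^d$, made nonsingular by a single boundary edge. Here $r_i\le C$, so $\tau(S)\le C|S|$. The test function $\eta$, or (1.5) for small sets, gives $\sigma(S)\ge c|S|/N^{d-2}$. For $S=V$ we have $\tau(V)\ge n/\Lambda$, and $\sigma(V)\le CN^2$ by the Poincaré inequality. Therefore $\Phi\asymp nN^{d/2-1}$.

**Example 4.3 (expanders).** Take cubic graphs with a spectral gap bounded below, and attach one boundary edge to each. With constants depending also on the gap, $r_i\le C$, so $\gamma(S)\le C\sqrt n$ for all $S$. Also $\tau(V)\ge n/\Lambda$ and $\sigma(V)\le C$. Therefore $\Phi\asymp n^{3/2}$.

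Table 4.1 counts $n$ steps as one sweep. Its last column is the optimal number of sweeps for growth $1$, up to the logarithmic factor in (1.4).

**Table 4.1.**

| Matrix | Young's order $\sqrt\kappa$ | Order of $\Phi(A)/n$ |
|---|---|---|
| Dirichlet square of side $N$ | $N$ | $O(\sqrt{\log N})$ |
| Dirichlet cube of side $N$, $d\ge3$ | $N$ | $1$ |
| Neumann cube with one boundary edge, $d\ge3$ | $N^{d/2}$ | $N^{d/2-1}$ |
| Ladder | $n$ | $n^{1/2}$ |
| Expander with one boundary edge | $n^{1/2}$ | $n^{1/2}$ |

In the first four rows, Young's order is improved by a power of $n$. In the last row, no point method of bounded growth improves on it, whatever its preconditioner. The last two rows also show that the optimal cost is not a function of the condition number.

Two further examples show that features of Theorem 3.1 cannot be removed.

**Example 4.4 (one factor is not enough).** Take the Dirichlet cube of side $N$ with unit weights and $d\ge2$. Suppose that a schedule of length $\ell$ with a single factor $\omega$ halves the error. Taking determinants gives $|1-\omega|^\ell\le2^{-n}$. Together with $\ell\ge n$, this shows that $0<\omega<2$ and $\ell\ge cn/(2-\omega)$.

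Let $y^0$ be the lowest eigenvector, with largest entry $1$, so that $\|y^0\|^2\le Cn/N^2$. Since $\langle y^t,y^0\rangle$ must fall by half, the changes $h_t$ made by the steps satisfy $\sum|h_t|\ge cn$. Step $t$ lowers $\|y\|^2$ by at least $(2-\omega)h_t^2$. The Cauchy–Schwarz inequality now gives $\ell\ge c(2-\omega)nN^2$. Multiplying the two bounds yields $\ell\ge cnN$, in any visiting order.

**Example 4.5 (degree two must be excluded).** Let $A=\operatorname{tridiag}(-1,2,-1)$. The proof of (4.2) still gives $\Phi\asymp n^{3/2}$. Put $y_0=y_{n+1}=0$ and $g_j=y_{j+1}-y_j$ for $0\le j\le n$. The map $T_i(2)$ exchanges $g_{i-1}$ and $g_i$. For $0\le\omega\le2$, the map $T_i(\omega)$ is a convex combination of this exchange and the identity.

Start from $g_j=j-n/2$. All differences stay in $[-n/2,n/2]$, so $\langle y^t,y^0\rangle=\sum_j(j-n/2)g_j^t$ changes by at most $n$ per step. Its initial value is at least $n^3/12$. Hence any schedule with factors in $[0,2]$ needs at least $n^2/24$ steps to halve the error.

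## 5. Conclusion

For diffusion matrices with degrees between $3$ and $\Delta$ and weights between $1$ and $\Lambda$, the optimal length of a point method of growth at most $H$, where $1\le H\le n$, is $n+\Phi(A)/H$ up to a power of $\log n$. Unpreconditioned SOR with at most three factors attains it. Once the visiting order and the factors are free, a preconditioner can therefore save more than a polylogarithmic factor in the number of steps only by allowing larger intermediate errors.

Theorem 3.1 is an existence result in exact arithmetic. Its constants are large, the exponent $16$ has not been optimized, and the schedule is not proposed as a practical solver. Nonsymmetric *L*-matrices, unbounded degrees and unbounded weight ratios are not covered.
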